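\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{question}{Question}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pmix}{\mathbb{P}_{mix}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bs}{\bm{s}}

\title{Disentangling a Mixture of Causal Interventions One Target at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the units of an experiment receive different unrecorded interventions, the data follow a mixture of interventional distributions. Kumar and Sinha proved that, on a known causal Bayesian Network, the targets and weights of such a mixture are unique and efficiently recoverable under a \emph{positivity} and an \emph{exclusion} assumption. We give a short proof of their full theorem, based on one lemma. Visit the nodes in topological order, always choosing the value whose likelihood ratio against the unperturbed network is the smallest positive one. The resulting assignment is possible under exactly one component of the mixture, and the ratios reveal which. Subtracting that component and repeating gives both uniqueness and the algorithm. No linear system is solved.
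\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{Motivation:} A causal Bayesian Network (CBN) predicts how a system responds when some of its variables are forced to chosen values \cite{Pearl}. In practice the experimenter may not know what was forced. Gene editing, for instance, can hit unintended sites that vary from one organism to the next \cite{AWL}. The pooled data then come from a mixture of unknown interventions.

Kumar and Sinha \cite{KS} found conditions under which such a mixture can be taken apart. Their proof reconstructs all components together, by induction on the network. It deletes the last node, solves the smaller problem, and lifts the solution back. To lift, it orders the known targets by inclusion, builds evaluation points that make the equations block triangular, and shows that each singular block has just one admissible solution. The argument takes seven lemmas.\footnote{Statement numbers in \cite{KS} refer to the arXiv version.} Much of this work goes into keeping the components from interfering with one another, which suggests a different approach.

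\begin{question}
\label{ques:main}
Can one complete component, with its weight, be read off the mixture before anything is known about the others?
\end{question}

\textbf{Our Contributions:} First, we show that it can, in a single pass over the nodes (Lemma \ref{lemma:isolate}). Second, we deduce both parts of the main theorem of \cite{KS} by repeated subtraction. This removes the reduction to a smaller network, the lifting, the ordering of targets and all of the linear algebra. Third, the proof gives the explicit running time $O(nm^2k_{max})$ for $n$ nodes, $m$ components and at most $k_{max}$ values per node. The whole argument is in Section \ref{sec:proof}, and it uses no result beyond the definition of an intervention. The appendices contain only complements and an example.

\textbf{Related Prior Work:} The theorem and its assumptions are due to \cite{KS}, whose proof is the only earlier one we know. Before that, \cite{SCMPG} used exclusion and a sequence of linear systems to handle interventions on at most one node each. The later paper \cite{KSU} concerns linear Gaussian models and relies on the identifiability of Gaussian mixtures, so it does not cover the discrete setting.

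Three ideas in our proof come from elsewhere. Making components vanish by evaluating at a value they do not use is the idea of Lemma 4.5 in \cite{KS}. Expressing the share of one distribution in another as a minimum likelihood ratio is standard in mixture proportion estimation \cite{BLS}; for a single node, it solves the linear system of \cite{SCMPG,KS} in closed form. Removing one component at a time is a common device, familiar from the decomposition of a flow into paths. What we add is the rule that follows the smallest \emph{positive} ratio, and the observation that this rule isolates an entire target.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation:} The variables $V_1,\ldots,V_n$ take values in finite sets $C_1,\ldots,C_n$, and $k_{max}=\max_i|C_i|$. A \emph{prefix} of length $i$ is a sequence $\bx\in C_1\times\cdots\times C_i$, and $\bx a$ denotes $\bx$ followed by the value $a$. For a function $Q$ on $C_1\times\cdots\times C_n$, the \emph{marginal} $Q(\bx)$ is the sum of $Q$ over all full assignments beginning with $\bx$.

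\textbf{Bayesian Network:} We fix a CBN with graph $\mathcal{G}$ and joint distribution $\PP$, whose nodes $V_1,\ldots,V_n$ are listed in topological order. A prefix $\bx$ of length $i-1$ then assigns values to all parents of $V_i$. We write $\PP(a\mid\bx)$ for the network's conditional probability of $V_i=a$ given those values, so that $\PP(\bx a)=\PP(\bx)\,\PP(a\mid\bx)$.

\textbf{Interventions:} A \emph{target} is a sequence $\bt=(t_1,\ldots,t_n)$ with $t_i\in C_i\cup\{*\}$. The entry $t_i=a\in C_i$ means that $V_i$ is forced to $a$, and $t_i=*$ means that $V_i$ is left alone. The interventional distribution $\PP_{\bt}$ generates the nodes in order, using the forced value where there is one and the network's conditional distribution otherwise \cite[Section 1.3]{Pearl}. That is, $\PP_{\bt}$ gives mass $1$ to the empty prefix, and for $\bx$ of length $i-1$ and $a\in C_i$,
\begin{equation}
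\label{eq:step}
\PP_{\bt}(\bx a)=\PP_{\bt}(\bx)\cdot
\begin{cases}
\PP(a\mid\bx) & \text{if } t_i=*,\\
1 & \text{if } t_i=a,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The target $(*,\ldots,*)$ is allowed and gives $\PP$ itself.

\section{Problem Formulation and Main Theorem}
\label{sec:problem}

We restate the setting of \cite{KS} in this notation.

\begin{definition}[Mixture of Interventions]
A \emph{set of intervention tuples} is a set $\cT$ of pairs $(\bt,\pi_{\bt})$ with distinct targets $\bt$ and weights $\pi_{\bt}>0$. It \emph{generates} the function
\[
\sum_{(\bt,\pi_{\bt})\in\cT}\pi_{\bt}\,\PP_{\bt}.
\]
This function is a probability distribution exactly when the weights sum to $1$. In that case it is called a \emph{mixture of interventions}.
\end{definition}

\textbf{Uniqueness and Identifiability:} We want to recover $\cT$ from the mixture it generates. As observed in \cite{KS}, two obstacles appear already on one node.

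\begin{example}
Let $n=1$ and $C_1=\{0,1\}$. If $\PP$ is uniform, then $\PP_{(*)}=\frac12\PP_{(0)}+\frac12\PP_{(1)}$. If instead $\PP(1)=0$, then $\PP_{(*)}=\PP_{(0)}$. Either way, two different sets generate the same mixture.
\end{example}

Each of the following assumptions removes one obstacle.

\begin{assumption}[Exclusion]
\label{assm:exclusion}
For every $i$, some value in $C_i$ is not the $i$-th entry of any target of $\cT$.
\end{assumption}

\begin{assumption}[Positivity]
\label{assm:positivity}
$\PP$ is positive on every full assignment. In particular, every $\PP(a\mid\bx)=\PP(\bx a)/\PP(\bx)$ is positive.
\end{assumption}

The excluded values are unknown, and two competing sets of tuples need not exclude the same ones.

\begin{theorem}[{\cite[Theorem 1]{KS}}, with an explicit time bound]
\label{thm:main}
Suppose that $\PP$ satisfies positivity and that the mixture $\Pmix$ is generated by some set of intervention tuples satisfying exclusion.
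\begin{enumerate}
\item Exactly one set $\cT$ of intervention tuples satisfies exclusion and generates $\Pmix$.
\item With access to $\mathcal{G}$, $\PP$ and $\Pmix$, one can compute $\cT$ in time $O(nm^2k_{max})$, and hence in time $n\cdot(mk_{max})^{O(1)}$. Here $m=|\cT|$ need not be known in advance.
\end{enumerate}
\end{theorem}

\begin{remark}
As in \cite[Section 1]{KS}, access to a distribution means an oracle for its exact marginals. We query only marginals of prefixes. Appendix \ref{app:oracle} shows that probabilities of full assignments alone would not suffice. Queries and arithmetic operations have unit cost and, as in \cite{KS}, the time bound takes a topological order as given.
\end{remark}

\section{Proof of Main Theorem}
\label{sec:proof}

We first find one tuple, and then obtain the rest by subtraction. Positivity is assumed throughout.

\subsection{Isolating One Component}

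Given the marginals of a function $Q$, the procedure $\textsc{Isolate}(Q)$ builds an assignment $\bx$ and a target $\bs$. It starts with the empty prefix $\bx$ and does the following for $i=1,\ldots,n$.
\begin{enumerate}
\item Compute the ratios $r(a)=Q(\bx a)/\PP(a\mid\bx)$ for $a\in C_i$.
\item Let $b$ be the value with the smallest positive ratio, breaking ties by a fixed order on $C_i$.
\item Set $s_i=*$ if all ratios are positive, and $s_i=b$ otherwise. Replace $\bx$ by $\bx b$.
\end{enumerate}
At the end it returns the pair $\bigl(\bs,\;Q(\bx)/\PP_{\bs}(\bx)\bigr)$.

\begin{lemma}
\label{lemma:isolate}
If $Q$ is generated by a nonempty set $\cT$ of intervention tuples satisfying exclusion, then $\textup{\textsc{Isolate}}(Q)$ returns a member of $\cT$.
\end{lemma}

\begin{proof}
Call a target $\bt$ of $\cT$ \emph{alive} at $\bx$ if $\PP_{\bt}(\bx)>0$. We show that after $i$ iterations,
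\begin{center}
\emph{some target is alive at $\bx$, and every target alive at $\bx$ begins with $s_1,\ldots,s_i$.}
\end{center}
This holds for $i=0$. Assume it after $i-1$ iterations, and let $\bx$ be the current prefix. By \eqref{eq:step},
\[
r(a)=F+\frac{D(a)}{\PP(a\mid\bx)},
\qquad\text{where}\qquad
F=\sum_{\bt:\,t_i=*}\pi_{\bt}\PP_{\bt}(\bx),
\qquad
D(a)=\sum_{\bt:\,t_i=a}\pi_{\bt}\PP_{\bt}(\bx).
\]
Every $D(a)$ is nonnegative, and by exclusion one of them is zero. Hence $\min_a r(a)=F$.

Since $\sum_aQ(\bx a)=Q(\bx)>0$, the value $b$ exists. Since $Q(\bx b)>0$, some target is alive at $\bx b$. Let $\bt$ be any such target. By \eqref{eq:step}, $t_i\in\{*,b\}$ and $\bt$ is alive at $\bx$, so it begins with $s_1,\ldots,s_{i-1}$.
\begin{itemize}
\item If $F>0$, all ratios are positive, so $s_i=*$ and $r(b)=F$. Then $D(b)=0$, which rules out $t_i=b$.
\item If $F=0$, some ratio is zero, so $s_i=b$. Moreover, $F=0$ rules out $t_i=*$.
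\end{itemize}
In both cases $t_i=s_i$, which proves the claim.

After $n$ iterations, $\bs$ is therefore a target of $\cT$ and the only one alive at $\bx$. Thus $Q(\bx)=\pi_{\bs}\PP_{\bs}(\bx)>0$, and the procedure returns $(\bs,\pi_{\bs})$.
\end{proof}

\subsection{Recovering All Components}

\begin{algorithm}[H]
\caption{PEEL}
\label{algo:peel}
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{Nodes in topological order, oracles for the marginals of $\PP$ and $\Pmix$}
\Output{A set $\cR$ of intervention tuples}
$\cR\gets\varnothing$\;
\While{the weights in $\cR$ sum to less than $1$}{
add $\textsc{Isolate}(Q)$ to $\cR$, where $Q=\Pmix-\sum_{(\bt,\pi_{\bt})\in\cR}\pi_{\bt}\PP_{\bt}$\;
}
\Return{$\cR$}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cT$ be \emph{any} set that satisfies exclusion and generates $\Pmix$, and let $m=|\cT|$. Suppose $\cR\subsetneq\cT$, as is true at the start. Then the weights in $\cR$ sum to less than $1$, and $Q$ is generated by the nonempty set $\cT\setminus\cR$, which inherits exclusion. By Lemma \ref{lemma:isolate}, the next round adds a member of $\cT\setminus\cR$ to $\cR$. So Algorithm \ref{algo:peel} reaches $\cR=\cT$ after $m$ rounds and stops. It is deterministic and makes no reference to $\cT$, so all such sets $\cT$ equal its one output. This proves Part 1.

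For Part 2, the $m$ rounds compute at most $nmk_{max}$ ratios in total. During a round, store $\PP_{\bt}(\bx)$ for each target $\bt$ in $\cR$ and for the target $\bs$ under construction. By \eqref{eq:step}, each stored number extends from $\bx$ to $\bx a$ in constant time. A ratio therefore costs $O(1)$ oracle queries and $O(m)$ operations, and the total time is $O(nm^2k_{max})$.
\end{proof}

\section{Conclusion}

Under positivity and exclusion, a mixture of interventions always has an assignment that only one of its components can produce, and the smallest positive likelihood ratios lead to it. This answers Question \ref{ques:main} and gives both parts of the theorem of Kumar and Sinha. Like that theorem, our result concerns exact marginals. With finitely many samples, the test for a zero ratio would need a threshold and errors would propagate through the subtractions. We have not analyzed that setting.

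\appendix

\section{Necessity of Access to Marginals}
\label{app:oracle}

Let $\PP$ be the law of $n$ independent fair bits. For $\bm{z}\in\{0,1\}^n$, the mixture $\frac12\PP+\frac12\PP_{\bm{z}}$ meets the hypotheses of Theorem \ref{thm:main} with $m=k_{max}=2$. It gives probability $2^{-n-1}$ to every full assignment other than $\bm{z}$. Take a deterministic algorithm that queries the mixture only at full assignments, and answer $2^{-n-1}$ each time. If it stops after at most $2^n-2$ queries, two choices of $\bm{z}$ agree with all the answers, and it is wrong on one of them. So Part 2 of the theorem would be false with this weaker access.

\section{Weakening the Assumptions}
\label{app:weaker}

Theorem \ref{thm:main} remains true, with the same proof, after either or both of the following replacements.

\textbf{Positivity:} It suffices that $\PP(a\mid\bx)>0$ for all $a$ whenever $\bx$ has length less than $n$ and $\Pmix(\bx)>0$. Indeed, every prefix visited by the algorithm has $\Pmix(\bx)\geq Q(\bx)>0$, so all the denominators $\PP(a\mid\bx)$ are positive. Multiplying them along $\bx$ gives $\PP(\bx)>0$, so they can still be obtained from the oracle. This condition covers Example B.1 of \cite{KS}, in which positivity fails.

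\textbf{Exclusion:} It suffices that, for every $i$ and every sequence $s_1,\ldots,s_{i-1}$, some value in $C_i$ is not the $i$-th entry of any target of $\cT$ \emph{beginning with that sequence}. Only such targets are alive at iteration $i$ of Lemma \ref{lemma:isolate}, so some $D(a)$ still vanishes. The condition also passes to subsets of $\cT$, as the proof of the theorem requires. On two binary nodes, the targets $(0,0)$ and $(*,1)$ satisfy this condition but violate Assumption \ref{assm:exclusion}.

\section{A Worked-Out Example}
\label{app:example}

Take binary nodes $V_1\to V_2$ with
\[
\PP(V_1=0)=\tfrac12,\qquad \PP(V_2=0\mid V_1=0)=\tfrac14,\qquad \PP(V_2=0\mid V_1=1)=\tfrac12,
\]
and let $\Pmix=\frac12\PP_{(*,0)}+\frac13\PP_{(0,*)}+\frac16\PP_{(0,0)}$. The table traces Algorithm \ref{algo:peel}. Ratios are listed as $r(0),r(1)$, with the chosen one underlined.

\begin{center}
\renewcommand{\arraystretch}{1.4}
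\begin{tabular}{c|c|c|c|c|c|c}
Round & $Q$ at $00,01,10,11$ & Ratios at $V_1$ & Ratios at $V_2$ & $\bx$ & $\bs$ & Weight\\
\hline
1 & $1/2,\ 1/4,\ 1/4,\ 0$ & $3/2,\ \underline{1/2}$ & $\underline{1/2},\ 0$ & $10$ & $(*,0)$ & $1/2$\\
2 & $1/4,\ 1/4,\ 0,\ 0$ & $\underline{1},\ 0$ & $1,\ \underline{1/3}$ & $01$ & $(0,*)$ & $1/3$\\
3 & $1/6,\ 0,\ 0,\ 0$ & $\underline{1/3},\ 0$ & $\underline{2/3},\ 0$ & $00$ & $(0,0)$ & $1/6$
\end{tabular}
\end{center}

After the third round the weights sum to $1$, and the algorithm stops with the correct tuples.

\end{document}
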